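\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\bn}{{\bm{n}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\by}{{\bm{y}}}
\newcommand{\bz}{{\bm{z}}}

\title{Two traces determine the spectral tail\\ in convolutional teacher-student scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kernels that act on small patches of the input can learn local functions at a rate set by the size of the patches. Favero, Cagnetta and Wyart quantified this effect in a teacher-student model. They showed that the power of the target beyond the first $P$ eigenmodes of the student decays as $P^{-\alpha_t/s}$ in any input dimension, where $\alpha_t$ is the smoothness of the teacher and $s$ is the filter size of the student. Their proof constructs the eigenfunctions of four families of kernels and then integrates teacher modes against student modes. We give a one-page proof that needs neither step. The number of modes above a threshold and the power of the target below it are both traces, so they can be evaluated on plane waves, even though plane waves do not diagonalise a convolutional kernel. The same argument covers local and convolutional students, overlapping and nonoverlapping patches, and all filter sizes up to the input dimension. We conclude by extracting the exact prefactor from the two traces.
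\end{abstract}

\section{Introduction}

Learning a generic Lipschitz function of $d$ variables from $P$ examples leaves an error that decays with an exponent of order $1/d$~\cite{luxburg}. Convolutional networks do far better on images. A natural explanation is that both the networks and the tasks are local. Favero, Cagnetta and Wyart~\cite{fcw} examined this explanation for kernel regression on Gaussian random targets of the form
\begin{equation}
 f^*(\bx)=\sum_{i\in\cP} g(\bx_i),\qquad \bx_i=(x_i,\dots,x_{i+t-1}),
\end{equation}
where $g$ has smoothness exponent $\alpha_t$. The student kernel acts on patches of size $s\geq t$, with or without weight sharing. Its error is estimated by the \emph{spectral tail} $\cB(P)$, the mean power of $f^*$ beyond the $P$ leading eigenmodes of the student. Their main result~\cite[Theorem 4.1]{fcw} is that $\cB(P)$ decays with exponent $\beta=\alpha_t/s$, in which $d$ does not appear.

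The proof in~\cite{fcw} takes roughly eight pages of their supplement. It derives four Mercer decompositions (their Lemmas 3.3, 3.4, C.1 and C.2), sorting the wavevectors into classes by the extent of their support when patches overlap. It then finds the coefficients of the target by integrating over pairs of teacher and student patches. Our aim is to reach the same conclusion without these computations.

\subsection{Our contributions}

We keep the model and the hypotheses of~\cite{fcw} and use none of the lemmas proved there.
\begin{itemize}
\item[$\circ$] We prove the upper and lower bounds on $\cB(P)$ (Theorem~\ref{th:scaling}) with one change of basis (Lemma~\ref{lem:trace}) and two elementary lattice sums. Appendices~\ref{app:trace} and~\ref{app:main} contain the whole proof. We never write down an eigenfunction of a convolutional kernel or examine how two patches overlap.
\item[$\circ$] The proof treats all architectures at once, including the local teacher of~\cite[Appendix E]{fcw} and filters long enough to overlap at both ends. It does not require the spectra to be isotropic or monotone.
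\item[$\circ$] As a supplement, we compute $\lim P^{\beta}\cB(P)$ when the spectra have exact power-law asymptotics (Proposition~\ref{prop:constant}).
\end{itemize}

\subsection{Related work}

The only earlier proof of the theorem that we know is that of~\cite{fcw}, a work which also forms a chapter of~\cite{thesis}. Misiakiewicz and Mei~\cite{mm} diagonalise patch kernels with pooling on the Boolean hypercube, for filter sizes at most $d/2$. They expand the local kernel in the Fourier basis of the whole input space, and our Eq.~\eqref{eq:ell} is the analogue on the torus of their Proposition~1. Bietti~\cite{bietti} measures the benefit of pooling through the trace of the kernel. Deep kernels with nonoverlapping patches are studied in~\cite{cfw}.

The tool we use comes from work on invariant kernels. Mei, Misiakiewicz and Montanari~\cite{mmm} count invariant harmonics through the projection that averages over a group. Bietti, Venturi and Bruna~\cite[Lemmas 1--3]{bvb} show on the sphere that averaging a dot-product kernel lowers the multiplicities of its eigenvalues and leaves the approximation error of an invariant target unchanged. Manifolds are treated in~\cite{tj}. Lemma~\ref{lem:trace} adapts this device, and the device itself is not ours.

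Our contribution is to apply it to the student and the teacher together, taking local kernels as the kernels to be averaged. Weight sharing and patch overlaps then enter only through factors between $1/d$ and $1$, which need not be computed to obtain the exponent.

\section{Setup}\label{sec:setup}

\paragraph{Notation}
Inputs are uniform on the torus $\T^d=\mathbb{R}^d/\Z^d$, and $\langle f,h\rangle=\int f\overline{h}$ is the scalar product of $L^2(\T^d)$. The plane waves $e_\bk(\bx)=e^{2\pi \mathrm{i}\,\bk\cdot\bx}$, $\bk\in\Z^d$, form an orthonormal basis. A kernel and its integral operator share the same symbol. We write $u\asymp v$ if $u/v$ lies between two positive constants for all sufficiently large values of the argument. The constants may depend on the kernels and on $d$.

\paragraph{Spectral tail}
Let $\Lambda_1\geq\Lambda_2\geq\dots>0$ be the eigenvalues in the Mercer decomposition of a student kernel $K_S$. Let $\Phi_1,\Phi_2,\dots$ be any corresponding orthonormal eigenfunctions. The target $f^*$ is a centred Gaussian field whose covariance is a teacher kernel $K_T$. With $c_\rho=\langle f^*,\Phi_\rho\rangle$, the spectral tail is
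\begin{equation}\label{eq:tail}
 \cB(P)=\sum_{\rho>P}\mathbb{E}\big[|c_\rho|^2\big]=\sum_{\rho>P}\langle K_T\Phi_\rho,\Phi_\rho\rangle .
\end{equation}
It is nonincreasing in $P$. For targets that are not too smooth, it is expected to give the order of the error of ridgeless regression on $P$ samples~\cite{bordelon,spigler}. That link is heuristic in~\cite{fcw} and is not part of their theorem. All our statements likewise concern $\cB(P)$.

\section{Local and convolutional kernels on the torus}\label{sec:kernels}

We label the coordinates by $\Z_d=\Z/d\Z$. For a filter size $r\leq d$, the $i$-th patch of $\bx$ is $\bx_i=(x_i,\dots,x_{i+r-1})$. The set of patch indices is $\cP=\Z_d$ for \emph{overlapping} patches. For \emph{nonoverlapping} patches, $r$ divides $d$ and $\cP=r\Z_d$. In both cases $\cP$ is a subgroup of $\Z_d$.

\begin{definition}[local and convolutional kernels~\cite{fcw}]
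A translationally-invariant constituent is a real function $\cC(\bz)=\sum_{\bn\in\Z^r}\lambda(\bn)e^{2\pi \mathrm{i}\,\bn\cdot\bz}$ with summable coefficients $\lambda(\bn)\geq0$. The associated kernels are
\begin{equation}
 K^{LC}(\bx,\by)=\frac1{|\cP|}\sum_{i\in\cP}\cC(\bx_i-\by_i),\qquad
 K^{CN}(\bx,\by)=\frac1{|\cP|^2}\sum_{i,j\in\cP}\cC(\bx_i-\by_j).
\end{equation}
They have smoothness exponent $\alpha>0$ if
\begin{equation}\label{eq:decay}
 \lambda(\bn)\asymp\|\bn\|^{-(r+\alpha)}\qquad\text{as }\|\bn\|\to\infty .
\end{equation}
\end{definition}

In~\cite{fcw}, $\alpha$ is described as the exponent of the leading nonanalyticity $\|\bz\|^\alpha$ of $\cC$ at the origin. The setting of their theorem takes this to mean the decay~\eqref{eq:decay}, with reference to~\cite{widom}, and we do the same. For completeness, Appendix~\ref{app:cusp} derives the decay from the nonanalyticity.

\subsection{Sums over eigenspaces}

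Let $K$ be either of the two kernels. We attach to it two operators, one for locality and one for weight sharing.

The first is $L=K^{LC}$. Let $Z_i$ be the set of $\bk\in\Z^d$ that vanish outside the $i$-th patch. The map $\bk\mapsto\bk_i$ is a \emph{length-preserving} bijection from $Z_i$ to $\Z^r$, and $\cC(\bx_i-\by_i)=\sum_{\bk\in Z_i}\lambda(\bk_i)e_\bk(\bx-\by)$. Averaging over $i$ gives
\begin{equation}\label{eq:ell}
 Le_\bk=\ell(\bk)\,e_\bk,\qquad \ell(\bk)=\frac1{|\cP|}\sum_{i\in\cP:\ \bk\in Z_i}\lambda(\bk_i).
\end{equation}

For the second, set $G=\cP$ if $K$ is convolutional and $G=\{0\}$ if $K$ is local. Let $\sigma_j$ be the cyclic shift that replaces each coordinate $x_l$ by $x_{l+j}$. The average $\Pi f=|G|^{-1}\sum_{j\in G}f\circ\sigma_j$ is the orthogonal projection onto the $G$-invariant functions. Shifts permute the plane waves and $\sigma_0$ fixes all of them, so
\begin{equation}\label{eq:w}
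 w(\bk):=\langle\Pi e_\bk,e_\bk\rangle=\frac{\#\{j\in G:\sigma_j\bk=\bk\}}{|G|}\in\Big[\frac1d,\,1\Big].
\end{equation}

\begin{lemma}[Change of basis]\label{lem:trace}
We have $K=\Pi L=L\Pi$. Moreover, let $(\Lambda_\rho,\Phi_\rho)$ be any Mercer decomposition of $K$. For every $\Lambda>0$ and every bounded operator $M$,
\begin{equation}\label{eq:trace}
 \sum_{\rho:\ \Lambda_\rho=\Lambda}\langle M\Phi_\rho,\Phi_\rho\rangle=\sum_{\bk:\ \ell(\bk)=\Lambda}\langle M\Pi e_\bk,e_\bk\rangle .
\end{equation}
\end{lemma}

The two sides are the same finite-dimensional trace written in two bases, as shown in Appendix~\ref{app:trace}. From now on, the subscripts $S$ and $T$ mark the objects attached to the student and to the teacher.

\section{Asymptotics of the spectral tail}\label{sec:main}

We can now state the result of Favero, Cagnetta and Wyart. They write it with the symbol $\sim$, which in their formulas absorbs constant factors.

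\begin{theorem}\label{th:scaling}
Let the inputs be uniform on $\T^d$. Let $K_T$ be convolutional, with filter size $t$ and smoothness exponent $\alpha_t>0$. Let $K_S$ be convolutional or local, with filter size $s$ and smoothness exponent $\alpha_s>0$. Suppose that either the patches are overlapping and $t\leq s$, or they are nonoverlapping and $t$ divides $s$. Then, as $P\to\infty$,
\begin{equation}
 \cB(P)\asymp P^{-\beta},\qquad \beta=\alpha_t/s .
\end{equation}
The same holds when $K_T$ and $K_S$ are both local.
\end{theorem}

If~\eqref{eq:decay} holds with a limiting constant, as it does for the constituents of Appendix~\ref{app:cusp}, then so does the conclusion. Let $V_r$ be the volume of the unit ball of $\mathbb{R}^r$. Let $m_S$ (respectively $m_T$) be the number of $i\in\cP_S$ whose patch contains all the coordinates of a given student (respectively teacher) patch. For nonoverlapping patches, $(m_S,m_T)=(1,1)$. For overlapping patches, $(m_S,m_T)$ is $(1,s-t+1)$ if $s<d$ and $(d,d)$ if $s=d$.

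\begin{proposition}[Prefactor]\label{prop:constant}
In Theorem~\ref{th:scaling}, suppose that $\|\bn\|^{s+\alpha_s}\lambda_S(\bn)\to A_S>0$ and $\|\bn\|^{t+\alpha_t}\lambda_T(\bn)\to A_T>0$. Then
\begin{equation}\label{eq:constant}
 \lim_{P\to\infty}P^{\beta}\,\cB(P)=\frac{tV_tA_T}{\alpha_t|G_T|}
 \left(\frac{m_S}{m_T}\right)^{\alpha_t/(s+\alpha_s)}
 \left(\frac{V_s\,|\cP_S|}{m_S\,|G_S|}\right)^{\beta}.
\end{equation}
\end{proposition}

Whether the student shares its weights affects~\eqref{eq:constant} only through $|G_S|$. For a convolutional teacher, weight sharing is therefore asymptotically equivalent to multiplying $P$ by $|\cP_S|$, which is the rescaling found in~\cite{fcw}.

Theorem~\ref{th:scaling} is proved in Appendix~\ref{app:main} and Proposition~\ref{prop:constant} in Appendix~\ref{app:constant}. In outline, let $N(\theta)$ be the number of student eigenvalues above $\theta>0$. Lemma~\ref{lem:trace}, with $M$ equal first to the identity and then to $K_T$, gives the exact formulas
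\begin{equation}\label{eq:two}
 N(\theta)=\sum_{\bk:\ \ell_S(\bk)>\theta}w_S(\bk),\qquad
 \cB(N(\theta))=\sum_{\bk:\ 0<\ell_S(\bk)\leq\theta}w_T(\bk)\,\ell_T(\bk).
\end{equation}
The weights $w$ are bounded above and below, and the threshold $\theta=R^{-(s+\alpha_s)}$ cuts both sums at $\|\bk\|\asymp R$. The first sum counts points in $s$-dimensional balls and has order $R^s$. The second is a tail of $\lambda_T$ and has order $R^{-\alpha_t}$. Eliminating $R$ gives $\beta$.

\section{Conclusions and future work}

The exponent $\alpha_t/s$ combines two separate facts. The student spends about $R^s$ modes to reach frequency $R$, and the teacher has power about $R^{-\alpha_t}$ beyond that frequency. The architectures matter only through two inclusions: each teacher patch lies in a student patch, and $G_S\subseteq G_T$. Whenever these hold, Appendices~\ref{app:trace} and~\ref{app:main} apply unchanged with $\Z_d$ replaced by a finite abelian group and the patches by the translates of a fixed set under a subgroup. This covers periodic images, strides and dilated filters.

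The argument relies on the local kernel being diagonal in a basis that the shifts permute. It would be useful to find a substitute for this property when the input coordinates are correlated. We have also left aside the comparison of $\cB(P)$ with the error of interpolation on random samples, which requires control of the Gram matrix.

\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Material}

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

\begin{proof}
If $K$ is local, then $\Pi$ is the identity and $K=L$. If $K$ is convolutional, the integral kernel of $\Pi L$ is $|\cP|^{-2}\sum_{i,j\in\cP}\cC(\bx_{i+j}-\by_i)$, which equals $K^{CN}(\bx,\by)$ because $\cP$ is a group. Thus $K=\Pi L$, and taking adjoints gives $K=L\Pi$.

Let $E$ be the $\Lambda$-eigenspace of $L$. It is spanned by the $e_\bk$ with $\ell(\bk)=\Lambda$, which are finitely many since $\ell$ is summable. As $\Pi$ commutes with $L$, we have the orthogonal decomposition $E=\Pi E\oplus(E\cap\ker\Pi)$. The operator $K=L\Pi$ equals $L$ on the range of $\Pi$ and vanishes on $\ker\Pi$, so its $\Lambda$-eigenspace is $\Pi E$.

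The sum of $\langle M\Pi\psi,\psi\rangle$ over an orthonormal basis $\{\psi\}$ of $E$ is a trace, hence independent of the basis. The plane waves give the right side of~\eqref{eq:trace}. The $\Phi_\rho$ with $\Lambda_\rho=\Lambda$, completed by an orthonormal basis of $E\cap\ker\Pi$, give the left side.
\end{proof}

\section{Proof of Theorem~\ref{th:scaling}}\label{app:main}

\begin{proof}
In every case of the theorem, each teacher patch lies in a student patch and $G_S\subseteq G_T$. (For nonoverlapping patches, both follow from $t\mid s$.) Let $Z$ be the union of the student's sets $Z_i$, $i\in\cP_S$. By the first property, both $\ell_S$ and $\ell_T$ vanish outside $Z$. By the second, $\Pi_T\Pi_S=\Pi_T$.

\emph{The two traces.} We have $K_T\Pi_S=L_T\Pi_T\Pi_S=K_T=\Pi_TL_T$, and therefore
\[
 \langle K_T\Pi_Se_\bk,e_\bk\rangle=w_T(\bk)\,\ell_T(\bk).
\]
Apply~\eqref{eq:trace} to $K_S$. Taking $M$ to be the identity and summing over $\Lambda>\theta$ gives the first formula in~\eqref{eq:two}. Taking $M=K_T$ and summing over $0<\Lambda\leq\theta$ gives the second, by~\eqref{eq:tail}.

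\emph{Their sizes.} For $\bk\in Z$, the sum~\eqref{eq:ell} defining $\ell_S(\bk)$ has between $1$ and $d$ terms, each with $\|\bk_i\|=\|\bk\|$. Hence $\ell_S(\bk)\asymp\|\bk\|^{-(s+\alpha_s)}$ on $Z$. Put $\theta=R^{-(s+\alpha_s)}$. Then there are constants $b>a>0$ such that, for all large $R$ and all $\bk\in Z$,
\begin{equation}\label{eq:cut}
 \|\bk\|>bR\quad\Longrightarrow\quad 0<\ell_S(\bk)\leq\theta\quad\Longrightarrow\quad\|\bk\|>aR .
\end{equation}
This includes the finitely many $\bk$ not covered by the power law, since for large $R$ each of them has $\ell_S(\bk)=0$ or $\ell_S(\bk)>\theta$.

By~\eqref{eq:cut}, the set $\{\ell_S>\theta\}$ lies in $Z\cap\{\|\bk\|\leq bR\}$. It contains $Z\cap\{\|\bk\|\leq aR\}$, apart from the finitely many zeros of $\ell_S$ in $Z$. Since $Z$ is a finite union of isometric copies of $\Z^s$ and $1/d\leq w_S\leq1$, the first formula in~\eqref{eq:two} gives
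\begin{equation}\label{eq:N}
 c_1R^s\leq N(\theta)\leq c_2R^s
\end{equation}
for large $R$, with constants $c_1,c_2>0$. For the teacher, summing~\eqref{eq:ell} one patch at a time gives
\[
 \tau(R):=\sum_{\bk\in\Z^d,\ \|\bk\|>R}\ell_T(\bk)=\sum_{\bn\in\Z^t,\ \|\bn\|>R}\lambda_T(\bn)\asymp\int_R^\infty u^{t-1}u^{-(t+\alpha_t)}\,du\asymp R^{-\alpha_t}.
\]
By~\eqref{eq:cut} and $1/d\leq w_T\leq1$, the second sum in~\eqref{eq:two} lies between $\tau(bR)/d$ and $\tau(aR)$. Thus
\begin{equation}\label{eq:B}
 \cB(N(\theta))\asymp R^{-\alpha_t}.
\end{equation}

\emph{Eliminating $R$.} Let $P$ be large. By~\eqref{eq:N}, the choice $R=(P/c_2)^{1/s}$ gives $N(\theta)\leq P$, and the choice $R=(P/c_1)^{1/s}$ gives $N(\theta)\geq P$. Since $\cB$ is nonincreasing, \eqref{eq:B} bounds $\cB(P)$ above and below by positive multiples of $P^{-\alpha_t/s}$.
\end{proof}

\paragraph{Remark}
The theorem allows filters so long that two patches overlap at both ends. In that range an explicit list of eigenfunctions needs extra care. For $d=4$ and $s=3$, the labels $\bn=(1,0,2)$ and $\bn=(2,0,1)$ give the same function $\sum_{j\in\Z_4} e^{2\pi \mathrm{i}\,\bn\cdot\bx_j}$, although they count as orthogonal modes in~\cite[Lemma C.1]{fcw}. The formulas~\eqref{eq:two} account for such coincidences automatically.

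\section{Proof of Proposition~\ref{prop:constant}}\label{app:constant}

\begin{proof}
We evaluate~\eqref{eq:two} again, keeping the constants. Write $\kappa=s+\alpha_s$ and $\theta=A_SR^{-\kappa}/|\cP_S|$. For $\bk\in Z$, let $m(\bk)$ be the number of $i\in\cP_S$ with $\bk\in Z_i$. By~\eqref{eq:ell},
\[
 \ell_S(\bk)/\theta=(1+o(1))\,m(\bk)\,(R/\|\bk\|)^{\kappa}\qquad\text{as }\|\bk\|\to\infty,
\]
where the $o(1)$ term does not depend on $R$. So, for any fixed $\delta\in(0,1)$ and large $R$, \eqref{eq:cut} holds with $a=(1-\delta)m(\bk)^{1/\kappa}$ and $b=(1+\delta)m(\bk)^{1/\kappa}$.

Let $\bn^{(i)}\in\Z^d$ be the vector equal to $\bn$ on the $i$-th patch and zero elsewhere. Summing one patch at a time turns~\eqref{eq:two} into
\begin{align*}
 N(\theta)&=\sum_{i\in\cP_S}\ \sum_{\bn\in\Z^s}\frac{w_S(\bn^{(i)})}{m(\bn^{(i)})}\,\mathbf{1}\big[\ell_S(\bn^{(i)})>\theta\big],\\
 \cB(N(\theta))&=\frac1{|\cP_T|}\sum_{i\in\cP_T}\ \sum_{\bn\in\Z^t}w_T(\bn^{(i)})\,\lambda_T(\bn)\,\mathbf{1}\big[0<\ell_S(\bn^{(i)})\leq\theta\big].
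\end{align*}
Call $\bn\in\Z^r$ generic if its entries are nonzero and pairwise distinct. For generic $\bn$, no nontrivial shift fixes $\bn^{(i)}$, so $w=1/|G|$. The support of $\bn^{(i)}$ is then a whole patch, so $m=m_S$ in the first sum and $m=m_T$ in the second. The other $\bn$ lie on finitely many hyperplanes, which contain $O(R^{r-1})$ lattice points of norm at most $R$. They contribute $O(R^{s-1})$ to the first sum and, by summation over dyadic shells, $O(R^{-\alpha_t-1})$ to the second.

Comparison with integrals gives
\[
 \#\{\bn\in\Z^s:\|\bn\|\leq R\}=(1+o(1))V_sR^s,\qquad
 \sum_{\|\bn\|>R}\lambda_T(\bn)=(1+o(1))\frac{tV_tA_T}{\alpha_t}R^{-\alpha_t},
\]
and the same holds if only generic $\bn$ are kept. Letting $R\to\infty$ and then $\delta\to0$, we obtain
\[
 R^{-s}N(\theta)\to c:=\frac{|\cP_S|\,V_s\,m_S^{s/\kappa}}{m_S|G_S|},\qquad
 R^{\alpha_t}\cB(N(\theta))\to c':=\frac{tV_tA_T\,m_T^{-\alpha_t/\kappa}}{\alpha_t|G_T|}.
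\]
For large $P$, the two choices $R=(1\pm\delta)(P/c)^{1/s}$ give values of $N(\theta)$ on either side of $P$. Monotonicity of $\cB$ and $\delta\to0$ yield $P^\beta\cB(P)\to c'c^\beta$, which is~\eqref{eq:constant}.
\end{proof}

\section{Fourier coefficients of nonanalytic constituents}\label{app:cusp}

This appendix recalls the classical link between a nonanalyticity at the origin and the decay~\eqref{eq:decay}. It concerns a single constituent and involves no patches.

\begin{lemma}
Let $\alpha>0$ not be an even integer. Suppose that on $[-\frac12,\frac12]^r$ a constituent has the form
\[
 \cC(\bz)=\sum_{j=0}^J\|\bz\|^{\nu_j}u_j(\bz)+v(\bz),\qquad \alpha=\nu_0<\nu_1<\dots<\nu_J .
\]
Here the $u_j$ are smooth with compact support in the open cube, $u_0(\bm{0})\neq0$, and $v$ is periodic of class $C^q$ for an integer $q>r+\alpha$. Then $\|\bn\|^{r+\alpha}\lambda(\bn)$ has a positive limit as $\|\bn\|\to\infty$.
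\end{lemma}

\begin{proof}
Write $\widehat u(\bm{\xi})=\int u(\bz)e^{-2\pi \mathrm{i}\,\bm{\xi}\cdot\bz}\,d\bz$. For $\nu>0$, the Fourier transform of the tempered distribution $\|\bz\|^\nu$ on $\mathbb{R}^r$ coincides away from the origin with $\gamma_\nu\|\bm{\xi}\|^{-r-\nu}$, where
\[
 \gamma_\nu=\pi^{-\nu-r/2}\,\Gamma\big(\tfrac{r+\nu}2\big)\big/\Gamma\big(-\tfrac\nu2\big)
\]
vanishes only when $\nu$ is an even integer~\cite[Chapter II, \S3.3]{gs}. This transform is therefore $D+h$, with $D$ a compactly supported distribution and $h(\bm{\xi})=\gamma_\nu\|\bm{\xi}\|^{-r-\nu}\mathbf{1}[\|\bm{\xi}\|>1]$.

For smooth compactly supported $u$, the transform of $\|\bz\|^\nu u(\bz)$ is $D*\widehat u+h*\widehat u$. The first term decays faster than any power. For the second, the inequality $\|\bm{\xi}\|\leq(1+\|\bm{\xi}-\bm{\eta}\|)(1+\|\bm{\eta}\|)$ bounds $\|\bm{\xi}\|^{r+\nu}|h(\bm{\xi}-\bm{\eta})|$ by a constant times $(1+\|\bm{\eta}\|)^{r+\nu}$. By dominated convergence,
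\[
 \|\bm{\xi}\|^{r+\nu}(h*\widehat u)(\bm{\xi})\to\gamma_\nu\int\widehat u=\gamma_\nu u(\bm{0})\qquad\text{as }\|\bm{\xi}\|\to\infty .
\]
Apply this to each term of the sum at $\bm{\xi}=\bn$. The Fourier coefficients of $v$ are $O(\|\bn\|^{-q})$, so $\|\bn\|^{r+\alpha}\lambda(\bn)\to\gamma_\alpha u_0(\bm{0})\neq0$. The limit is positive because $\lambda\geq0$.
\end{proof}

\end{document}
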